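# Gaussian zero statistics at logarithmic times for almost every hyperbolic kicked cat map

Claude

*Autonomous unpublished manuscript*

> The zeros of the coherent state representation of a chaotic quantum state are expected to have the local statistics of the zeros of a complex Gaussian random polynomial. We prove this for states produced by chaotic time evolution. The system is a quantized kicked cat map. Its smooth kicking potential satisfies a hyperbolicity condition and is drawn once, independently of Planck's constant $1/N$, from an explicit class of Gaussian laws. The initial states are arbitrary, provided they are prescribed independently of the potential. For almost every such potential there is a $K_0$ such that, for each fixed $K$, the state at any time between $K_0\log N$ and $K\log N$, viewed on the Planck scale from a random point, converges in law to the Gaussian entire function. Its zeros converge in law accordingly. The same holds for superpositions over these times with polylogarithmic coefficients, among which are approximate eigenstates of logarithmic accuracy. The logarithmic order of the waiting time is optimal. Exact eigenstates are not treated.

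## 1 Introduction

A quantum state with one degree of freedom is determined by the zeros of its coherent state representation. Leboeuf and Voros [1] observed that these zeros lie along curves when the classical motion is integrable, and fill the phase space when it is chaotic. In the chaotic case it was then proposed, with numerical support [2]–[5], that their local statistics are those of a complex Gaussian random polynomial. In the bulk limit the polynomial becomes the Gaussian entire function

$$f(w)=\sum_{j\ge0}\alpha_j\frac{w^j}{\sqrt{j!}},\qquad \mathbb E f(w)\overline{f(w')}=e^{w\bar w'},\tag{1.1}$$

where the $\alpha_j$ are independent standard complex Gaussians. Its zeros have density $1/\pi$ and two-point distribution [3, 6]

$$\rho_{(2)}(w_1,w_2)=\frac1{\pi^2}h\Big(\frac{|w_1-w_2|^2}2\Big),\qquad h(u)=\frac12\frac{d^2}{du^2}\big(u^2\coth u\big).\tag{1.2}$$

Forrester and Honner [6] deduced from (1.2) that these zeros obey the charge sum rule of a Coulomb gas, but that the second moment of their correlation vanishes.

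Our concern is with the premise of such calculations, namely that chaotic dynamics does produce (1.1). As far as we know, the results proved about the zeros of states of a fixed chaotic system are macroscopic: the zeros are equidistributed whenever the state is [5, 7]. Equidistribution of evolved states at logarithmic times was established in several settings in [8]–[10].

In position space the analogue of (1.1) is Berry's random wave [11], and two results on negatively curved manifolds are closest to ours. Ingremeau and Rivera [12] obtain the random wave from a Lagrangian state with a generic phase, letting $\hbar\to0$ first and $t\to\infty$ afterwards. Ingremeau and Vogel [13] obtain it from a Lagrangian state at times $o(|\log\hbar|)$, under a random perturbation which changes with $\hbar$. Such times are too short for the present problem, since a Lagrangian curve has not yet visited most Planck cells (see Section 7.4).

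We will prove that (1.1) emerges after a time of order $\log N$, where $N=1/2\pi\hbar$, for almost every smooth hyperbolic kicked cat map. The map does not depend on $N$. No structure is required of the initial state, except that it be chosen independently of the map. The conclusion holds up to any fixed multiple of $\log N$.

The starting point is that a smooth random potential contains, for every $N$, an independent component of size just above $1/N$ which fluctuates on a scale $N^{-o(1)}$. Averaging over this component justifies the diagonal approximation [11] for sums over classical paths. Randomization of path phases has been used before in [13] and, for traces, in [14, 15]. For a general initial state the early parts of the paths may still interfere, and we do not try to resolve them. We show instead that the paths pair up during their final steps. This expresses the moments of the state as permanents of the covariance of a dephased evolution, and that evolution relaxes to the maximally mixed state.

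The theorem is stated in Section 2. Section 3 collects properties of classical paths, and Section 4 establishes the van Vleck formula and the diagonal approximation. The dephased evolution is studied in Section 5. The moments are computed in Section 6, and the proof is completed in Section 7. A summary follows.

## 2 The quantum map and its zeros

### 2.1 The model

Write $e(u)=e^{2\pi iu}$, $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb T_N=N^{-1}\mathbb Z/\mathbb Z$ and $L=\log N$. Fix an even integer $a\ge4$. For real $V\in C^\infty(\mathbb T)$ put

$$\Phi(x)=\tfrac a2x^2+V(x),\qquad \mathcal T(x,q)=(\Phi'(x)-q,\;x),\qquad \mathcal A=\{V:\min\Phi''>2\}.\tag{2.1}$$

The map $\mathcal T$ of $\mathbb T^2$ preserves area. For $V\in\mathcal A$ it expands the cone $0\le\delta q/\delta x\le1$ and maps it strictly into itself, so it is Anosov. Its quantization [18] is the unitary matrix on $\ell^2(\mathbb T_N)$

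$$U(x,x')=N^{-1/2}e\big(N\Phi(x')-Nxx'\big).\tag{2.2}$$

Extend $\phi\in\ell^2(\mathbb T_N)$ periodically. Its coherent state representation is

$$\Theta(z)=\sum_{x'\in N^{-1}\mathbb Z}\phi(x')e^{-\pi N(x'-z)^2}.$$

For $\phi\ne0$ the zeros of $\Theta$ are doubly periodic, with $N$ in each unit square. With $z=x+iq$, the function $e^{-\pi Nq^2}\Theta(z)$ is a lowest Landau level state on the torus, as in the interpretation given in [6] for the plane and the sphere.

To view $\Theta$ near $z$ on the Planck scale, put $\mathcal B(u,w)=\exp(-\pi u^2+2\sqrt\pi uw-w^2/2)$ and

$$F_z(w)=(2N)^{1/4}\sum_{x'\in N^{-1}\mathbb Z}\phi(x')\,e\big(Nq(x'-x)\big)\,\mathcal B\big(\sqrt N(x'-x),w\big).\tag{2.3}$$

This is $\Theta(z+w/\sqrt{\pi N})$ times a nonvanishing entire function of $w$. A Gaussian integral, and orthogonality in $q$, give

$$\sqrt2\int\mathcal B(u,w)\overline{\mathcal B(u,w')}\,du=e^{w\bar w'},\qquad \int_{[0,1)^2}|F_z(w)|^2dz=e^{|w|^2}\|\phi\|^2.\tag{2.4}$$

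Call a sequence of unit vectors $\phi_N$ *locally Gaussian* if, for $z$ uniform in the unit square and $\vartheta$ an independent uniform angle, $e^{i\vartheta}F_z$ converges in law to $f$ in the topology of locally uniform convergence.

### 2.2 The result

Fix any real $V_0\in C^\infty(\mathbb T)$, and let

$$V(x)=V_0(x)+\sum_{j\ge0}\sigma_j(\xi_j\cos2\pi jx+\xi_j'\sin2\pi jx)\tag{2.5}$$

with independent standard real Gaussians $\xi_j,\xi_j'$. We assume that $\sigma_j$ decays faster than every power of $j$, and that for some $c>0$

$$\sigma_j\ge c\exp\big(-\log^{5/4}(j+1)\big).\tag{2.6}$$

Then $V$ is almost surely smooth, and every nonempty open subset of $\mathcal A$ has positive probability.

**Theorem.** *For each $N$ let $\Psi_N$ be a non-random set of unit vectors of $\ell^2(\mathbb T_N)$, of cardinality at most a fixed power of $N$. Almost surely on the event $V\in\mathcal A$ there is a $K_0$ with the following property. For every fixed $K>K_0$, every sequence of unit vectors of the form*

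$$\phi_N=\sum_{K_0L\le t\le KL}b_t\,U^t\psi_N,\qquad \psi_N\in\Psi_N,\qquad \sum_t|b_t|\le L^K,\tag{2.7}$$

*is locally Gaussian. The zeros of $\phi_N$, seen from a uniform point and magnified by $\sqrt{\pi N}$, converge in law to those of $f$. Seen from a uniformly chosen zero, they converge to the corresponding Palm distribution.*

The coefficients $b_t$ and the choice of $\psi_N$ within $\Psi_N$ may depend on $N$ and $V$. The basic case is $\phi_N=U^{t_N}\psi_N$. Local Gaussianity is stable under $o(1)$ changes in norm, by (2.4), so taking $\Psi_N$ to be a fine net covers all position, momentum and coherent initial states at once. The set $\Psi_N$ itself cannot be allowed to depend on $V$, as the example $\psi_N=U^{-t}\delta_0$ shows.

The states (2.7) include approximate eigenstates. Let $[t_0,t_0+l]$ be the allowed range of integer times, and put

$$\phi^\omega=\sum_t\sin\big(\pi(t-t_0)/l\big)e^{-it\omega}U^t\psi_N .$$

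The mean over $\omega$ of $\|\phi^\omega\|^2$ is $l/2$, and that of $\|(U-e^{i\omega})\phi^\omega\|^2$ is at most $\pi^2/l$. Hence some $\omega$ has $\|\phi^\omega\|^2\ge l/8$ and $\|(U-e^{i\omega})\phi^\omega\|\le(2\pi/l)\|\phi^\omega\|$.

The Palm convergence yields (1.2) in the following form. For continuous compactly supported $\varphi\ge0$,

$$\lim_{A\to\infty}\lim_{N\to\infty}\frac1N\sum_{j=1}^N\min\Big\{A,\sum_{l\ne j}\varphi\big(\sqrt{\pi N}(z_l-z_j)\big)\Big\}=\frac1\pi\int\varphi(w)\,h(|w|^2/2)\,d^2w.\tag{2.8}$$

Here $z_j$ runs over the zeros in the unit square and $z_l$ over all other zeros. We do not claim that the cutoff $A$ can be removed.

Almost every $V\in\mathcal A$ lies in one of the compact subsets of $C^\infty(\mathbb T)$

$$\mathcal K_\nu=\big\{V:\ \min\Phi''\ge2+1/\nu,\ \ |\hat V(j)-\hat V_0(j)|\le\nu(j+1)\sigma_j\ \text{ for all }j\ge0\big\},\qquad\nu\in\mathbb N .$$

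In Sections 3–6 the potential is a *non-random* element of such a set, and $1\le t\le T:=KL$. All estimates are uniform over the set and hold for large $N$. The constants of Section 3, and those defining $\tau$ and $K_0$ below, do not depend on $K$.

## 3 Classical paths

### 3.1 Expansion and distortion

A *path* of length $t$ is a real sequence $x_0,\dots,x_t$ with $x_{s+1}+x_{s-1}=\Phi'(x_s)$. The reverse of a path is a path. Choose $\kappa>1$ and $\Gamma$ with $\kappa+\kappa^{-1}\le\Phi''\le\Gamma$. Let $X_s(p)$ be the path with $x_0=y$ and $x_1=p$. The ratios $r_s=X'_{s+1}/X'_s$ satisfy

$$r_1=\Phi''(x_1),\qquad r_s=\Phi''(x_s)-1/r_{s-1},\qquad\kappa\le r_s\le\Gamma.\tag{3.1}$$

Thus the distance between two paths with a common initial point is multiplied at each later step by a factor in $[\kappa,\Gamma]$. In particular there is exactly one path of length $t$ from $y$ to $x$. Along it put $D_t(x,y)=X_t'=r_1\cdots r_{t-1}$. This is the determinant of a tridiagonal matrix with diagonal entries $\Phi''(x_s)$, so it is invariant under reversal.

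By (3.1), the differences between any two paths satisfy

$$|\delta r_s|\le C\sum_{j\le s}\kappa^{-2(s-j)}|\delta x_j|.\tag{3.2}$$

Hence

$$|\log X_s'(p)-\log X_s'(p')|\le C|X_s(p)-X_s(p')|.\tag{3.3}$$

So $\log D_t$ is uniformly Lipschitz in $x$, and by reversal in $y$.

Let $J$ be an interval, $E$ an arc of $\mathbb T$, and $0\le s'<s$. Cut $J$ into pieces on which $X_s$ varies by at most $1$, and use (3.3) together with $X_{s'}'\le X_s'/\kappa$. This gives

$$|\{p\in J:X_s\in E\}|+|\{p\in J:X_s-X_{s'}\in E\}|\le C|E||J|\big(1+|X_s(J)|^{-1}\big).\tag{3.4}$$

Adding an integer solution of $m_{s+1}+m_{s-1}=am_s$ to a path gives another path. Let $d_s\le a^s$ be the solution with $d_0=0$ and $d_1=1$, so that $X_s(p+1)=X_s(p)+d_s$. The paths modulo $1$ from $y$ to $x$ are then represented by the paths from $y$ to $x+m$, $0\le m<d_t$. Sums over $m$ will have this range. By (3.3), $\sum_mD_t(x+m,y)^{-1}\le C$.

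Different values of $m$ give separated paths. Put $\varepsilon_0=(\Gamma+2)^{-2}$. Suppose $|x-x'|,|y-y'|\le\frac12$ and $m\ne m'$. Then the paths from $y$ to $x+m$ and from $y'$ to $x'+m'$ satisfy

$$\operatorname{dist}(x_s,x_s')\ge\varepsilon_0\quad\text{for some }s<t,\tag{3.5}$$

where $\operatorname{dist}$ is distance in $\mathbb T$. Otherwise they would be within $(\Gamma+1)\varepsilon_0$ at all times, including $t$. The integers $m_s$ nearest to $x_s'-x_s$ would then solve the linear recursion, with $m_0=0$ and $m_t=m'-m$. This would force $d_t$ to divide $m'-m$.

### 3.2 Mixing

A smooth area preserving Anosov map of $\mathbb T^2$ mixes exponentially [19]. The constants are locally uniform in the map, because the spectral gap of the transfer operator is stable under perturbation [20]. Thus

$$\Big|\int\varphi_1\,(\varphi_2\circ\mathcal T^t)-\int\varphi_1\int\varphi_2\Big|\le Ce^{-ct}\|\varphi_1\|_{\rm Lip}\|\varphi_2\|_{\rm Lip}.\tag{3.6}$$

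We deduce, with a smaller $c$, that for all real $x,y$ and all arcs $J,J'$,

$$\sum_{m:\ x_1\in J,\ x_{t-1}\in J'}D_t(x+m,y)^{-1}=|J||J'|+O(e^{-ct}).\tag{3.7}$$

To see this, replace the two indicators by upper or lower approximations with Lipschitz constant $1/\delta$. The sum then has Lipschitz constant $C/\delta$ as a function of $(x,y)$. Up to $O(\delta)$ it therefore equals its average against a product of bumps of width $\delta^2$. After the substitution $x+m=X_t(p)$, this average is a correlation as in (3.6), and equals $|J||J'|+O(\delta+\delta^{-10}e^{-ct})$. Optimizing over $\delta$ gives (3.7).

### 3.3 Factorization of the van Vleck kernel

Let $v_0,\dots,v_{t-1}$ be smooth real functions on $\mathbb T$. Write $|v|=1+\max_s\|v_s\|_{C^r}$, where $r$ is fixed and as large as each estimate requires. Along the path from $y$ to $x$ put

$$S_t=\sum_{s<t}\big(\Phi(x_s)-x_sx_{s+1}\big),\qquad G_t=e\big(\tfrac{t-1}8\big)D_t^{-1/2}e(NS_t),\qquad\zeta=e^{i\sum_{s<t}v_s(x_s)}.\tag{3.8}$$

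Then $\partial_xS_t=-x_{t-1}$ and $\partial_yS_t=\Phi'(y)-x_1$. Adding an integer solution $(m_s)$ changes $S_t$ by $(am_0-m_1)y-m_{t-1}x$ plus an integer. So for $x,y\in N^{-1}\mathbb Z$ the value of $G_t\zeta$ depends only on the path modulo $1$.

Fix $n=\lceil14L/\log\kappa\rceil$. Suppose that $t\ge n$, that $|y-y'|\le1$, and that the paths from $y$ to $x$ and from $y$ to $x'$ differ by at most $1$ at time $n$. Then

$$\frac{G_t\zeta(x,y)\;G_t\zeta(x',y')}{G_t\zeta(x',y)\;G_t\zeta(x,y')}=1+O(N^{-6}|v|).\tag{3.9}$$

Indeed, changing $y$ to $y'$ moves $x_s$ by at most $\kappa^{-s}$. For any initial point between $y$ and $y'$, changing $x$ to $x'$ therefore moves $x_s$ by at most $3\kappa^{s-n}$ when $s\le n$. By (3.2), $\log r_s$ obeys the same bounds up to a constant. Use the first bound for $s\ge n/2$ and the second for $s<n/2$. The double differences of $\log D_t$ and of $\sum v_s(x_s)$ are then $O(\kappa^{-n/2}|v|)$. That of $S_t$ is $O(\kappa^{-n})$, by the formula for $\partial_yS_t$. This proves (3.9), and the time reversed statement follows in the same way.

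## 4 The propagator with random phases

### 4.1 Expansion to all orders

Let $U_v=Ue^{iv_{t-1}}\cdots Ue^{iv_0}$. For every fixed $j_0$ and all $x,y\in\mathbb T_N$,

$$U_v(x,y)=N^{-1/2}\sum_m\Big(G_t\zeta\sum_{j<j_0}N^{-j}\beta_j\Big)(x+m,y)+O\big(a^tN^{-j_0}(L|v|)^C\big).\tag{4.1}$$

Here $\beta_0=1$, $|\beta_j|\le(L|v|)^C$, and $\beta_j$ is a polynomial of degree at most $2j$ in derivatives of the $v_s$ at the points of the path. We write $\tilde U_v$ for the matrix given by the term $j=0$.

The proof is by iterated stationary phase, as in [16]. Fix $y$, and let $g_s(x)$ be the penultimate point of the path of length $s$ from $y$ to $x$. Then $g_{s+1}$ is the inverse of $\Phi'-g_s$, and $0\le g_s'\le1/\kappa$. Once the lower derivatives are bounded, differentiation gives

$$\|g_{s+1}^{(r)}\|_\infty\le\kappa^{-r-1}\|g_s^{(r)}\|_\infty+C_r .$$

So each derivative of positive order of the $g_s$ is bounded uniformly in $s$. Since the $g_s$ are uniform contractions, the same holds for their compositions, and for $\log D_{s+1}=\log D_s\circ g_{s+1}-\log g_{s+1}'$.

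For a smooth $d_s$-periodic function $u$ put $I_s[u](x)=N^{-1/2}\sum_m(G_su)(x+m)$. Take $\chi_0\in C_c^\infty$ with $\sum_l\chi_0(\cdot-l)=1$. Poisson summation gives

$$UI_s[u](x)=\sum_{l=0}^{d_s-1}\sum_{m\in\mathbb Z}\int\chi_0(x'-l)\,(G_su)(x')\,e\big(N\Phi(x')-N(x+m)x'\big)\,dx'.$$

The integral is unchanged by $(l,m)\mapsto(l+d_s,m+d_{s+1})$, so we may sum instead over $l\in\mathbb Z$ and $0\le m<d_{s+1}$. The phase has second derivative $r_s\in[\kappa,\Gamma]$, bounded higher derivatives, and the single critical point $g_{s+1}(x+m)$. Apply [21, Theorems 7.7.1 and 7.7.5] and sum over $l$. We obtain, in $\ell^2$,

$$UI_s[u]=I_{s+1}\Big[\sum_{j<j_0}N^{-j}(\mathcal L_{s,j}u)\circ g_{s+1}\Big]+O\big(d_{s+1}N^{-j_0}\|u\|_{C^{2j_0+2}}\big).$$

Here $\mathcal L_{s,0}=1$, and $\mathcal L_{s,j}$ is a differential operator of order at most $2j$. Its coefficients and all their derivatives are bounded uniformly in $s$.

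Start from $Ue^{iv_0}\delta_y=I_1[e^{iv_0(y)}]$ and iterate. With $\theta_s=\sum_{r\le s}v_r(x_r)$ regarded as a function of $x_s$, the coefficients obey

$$\beta_{s+1,j}=\Big(\beta_{s,j}+\sum_{l=1}^je^{-i\theta_s}\mathcal L_{s,l}\big(e^{i\theta_s}\beta_{s,j-l}\big)\Big)\circ g_{s+1}.$$

So $\beta_{s,j}$ is a sum of at most $s$ terms built from lower values of $j$. Induction on $j$ gives the degree bound, and the bound $(L|v|)^C$ in each fixed $C^r$ norm. The errors made at each step are propagated by unitary matrices, and (4.1) follows.

### 4.2 Two kinds of noise

Put $\Lambda=\lceil\exp L^{3/4}\rceil$. Let $\chi(u)$ be the positive multiple of $\exp(-1/(1-4u^2))$, supported in $[-\frac12,\frac12]$, with $\int\chi^2=1$. Let $H\subset\mathbb T$ be a possibly empty set of at most $\exp L^{1/3}$ points. With $dB$ denoting white noise on $\mathbb T$, the *static noise* is

$$W(x)=L^2\Lambda^{1/2}\int_{\operatorname{dist}(u,H)>2/\Lambda}\chi\big(\Lambda(x-u)\big)\,dB(u).\tag{4.2}$$

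Note that $Ue^{iW}$ is the matrix (2.2) for the potential $V+W/2\pi N$. The holes at $H$ will be needed in Section 7.

The *auxiliary noise* is only a device of the proof. It is the sequence

$$\Xi_s(x)=L^2(\eta_s\cos2\pi x+\eta'_s\sin2\pi x),\tag{4.3}$$

with standard Gaussian coefficients independent of each other and of $W$.

We write $\|\cdot\|_p$ for the $L^p$ norm over the noise. For both noises, every fixed moment of $|v|$ is $N^{o(1)}$. The Sobolev inequality on intervals of length $1/\Lambda$ also gives $\|\sup|W'|\|_p\le L^C\Lambda$ for $p\le2L$.

The bump satisfies $|\hat\chi(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Treating $j\le\Lambda^2$ and $j>\Lambda^2$ separately, and using (2.6), we find

$$\mathbb E|\hat W(j)|^2\le L^4\Lambda^{-1}|\hat\chi(j/\Lambda)|^2\le N^{o(1)}\sigma_j^2\qquad\text{uniformly in }j\ge0.\tag{4.4}$$

Hence, except with probability $O(e^{-N})$, adding $\pm W/2\pi N$ maps $\mathcal K_\nu$ into $\mathcal K_{\nu+1}$. The same is true for any other domain of integration in (4.2).

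We need one Gaussian inequality. Let $Y$ be a real linear function of the noise with variance $\sigma^2\ge L^3$, and let $P$ be a polynomial in the noise of degree $O(L)$. The projection of $e^{iY}$ on the $j$th Wiener chaos has squared norm $e^{-\sigma^2}\sigma^{2j}/j!$. Therefore

$$|\mathbb E\,Pe^{iY}|\le\|P\|_2\,e^{-\sigma^2/4}.\tag{4.5}$$

### 4.3 The diagonal approximation

Divide $[0,1)$ into $\Lambda$ equal *cells* $Q$, with left endpoints $y_Q$. A *tube* ending at $x\in\mathbb T_N$ is a triple $\alpha=(t,Q,m)$.

- Its *axis* is the path of length $t$ from $y_Q$ to $x+m$.
- Its *members* are the paths of length $t$ from a point of $Q$ to $x'+m$, where $|x'-x|\le1/\Lambda$.

Members stay within $2/\Lambda$ of the axis. Two $k$-tuples of tubes ending at $x$ are *matched* if every point of every axis in either tuple is within $5/\Lambda$, modulo $1$, of $H$ or of a point of an axis in the other tuple.

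For $k\le L$, each $k$-tuple is matched with at most $M^k$ tuples, where

$$M=(L+|H|)^{CL^{1/4}}=\Lambda^{o(1)}.\tag{4.6}$$

To prove this, let $\Sigma$ consist of $H$ and the points of the given axes, so that $|\Sigma|\le L^3+|H|$. Choose $l=\lfloor cL^{3/4}\rfloor$ with $10(\Gamma+1)^l/\Lambda<\varepsilon_0$. For a tube whose axis stays within $5/\Lambda$ of $\Sigma$, record $t$, $Q$, and a nearest point of $\Sigma$ at each of the times $0,1,l,l+1,2l,2l+1,\dots$. Two axes with the same record stay at distance less than $\varepsilon_0$, so they coincide by (3.5). There are at most $CT|\Sigma|^{2T/l+3}$ records, which gives (4.6).

Call a random variable *carried by* $\alpha$ if it is a sum of at most $N^C$ terms

$$P\exp i\big(W(x_0)+\dots+W(x_{t-1})+Y\big).$$

Here $(x_s)$ is a member of $\alpha$, $Y$ is a real linear function of the auxiliary noise, and $P$ is a polynomial of bounded degree in both noises with $\|P\|_2\le N^C$. For such variables and $k\le L$,

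$$\Big|\mathbb E\prod_{i\le k}Z_{\alpha_i}\overline{Z_{\alpha_i'}}\Big|\le e^{-L^3}\qquad\text{if }(\alpha_i)\text{ and }(\alpha_i')\text{ are not matched.}\tag{4.7}$$

Indeed, expand the product. Each term has a point at which $W$ is evaluated that is farther than $3/\Lambda$ from $H$, and farther than $1/\Lambda$ from all points occurring with the opposite sign. Since $\chi\ge0$, the bump at this point cannot be cancelled, so the total phase has variance at least $L^4$. By Hölder's inequality and hypercontractivity [22, Theorem 5.10], the product of the polynomials has $L^2$ norm $e^{O(L^2)}$. There are $e^{O(L^2)}$ terms, and (4.5) gives (4.7).

There are also only $e^{O(L^2)}$ pairs of tuples. For the matched pairs use Hölder's inequality, the inequality $2uu'\le u^2+u'^2$, and (4.6). This yields

$$\Big\|\sum_\alpha Z_\alpha\Big\|_{2k}^2\le M\sum_\alpha\|Z_\alpha\|_{2k}^2+N^{-10}.\tag{4.8}$$

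Apply (4.8) to the terms $j\ge1$ of (4.1), with $j_0>K\log a+2$. If each $v_s$ is $W$ or $W$ plus an auxiliary noise, we get for every fixed $p$

$$\|U_v(x,y)-\tilde U_v(x,y)\|_p\le N^{-3/2+o(1)},\qquad\big\|\,\|U_v-\tilde U_v\|\,\big\|_p\le N^{-1/2+o(1)}.\tag{4.9}$$

The second bound follows from the first through the Hilbert–Schmidt norm. Both also hold, with $p=2$, for $v_s=\Xi_s$. In that case the cross terms between different $m$ are negligible by (3.5) and (4.5).

## 5 The dephased evolution

### 5.1 Relaxation

Consider the map on matrices

$$\mathcal E(\varrho)=\mathbb E\,Ue^{i\Xi_0}\varrho\,e^{-i\Xi_0}U^*.$$

We show that there is an integer $\tau$, with $n<\tau\le CL$, such that for every vector $\phi$

$$\big\|\mathcal E^\tau(\phi\phi^*)-N^{-1}\|\phi\|^2\,\mathbf 1\big\|\le N^{-3}\|\phi\|^2.\tag{5.1}$$

Logarithmic relaxation of noisy quantum maps was proved in [17] for linear maps, and for Anosov maps with noise much stronger than (4.3).

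Take $v_s=\Xi_s$ and $t\ge2n$, and regard $\mathcal E^t$ as an operator on matrices with the Hilbert–Schmidt norm. By (4.9) it is within $N^{-1/2+o(1)}$ of the operator with entries

$$N^{-1}\,\mathbb E\sum_{m,m'}G_t\zeta(x+m,y)\,\overline{G_t\zeta(x'+m',y')}.\tag{5.2}$$

Choose representatives with $|x-x'|,|y-y'|\le\frac12$. The terms $m\ne m'$ are then negligible by (3.5). By (3.9), the term $m=m'$ equals $D_t(x+m,y)^{-1}\big(\overline{R_1R_2}+O(N^{-6}|v|)\big)$, where

$$R_1=\frac{G_t\zeta(x+m,y')}{G_t\zeta(x+m,y)},\qquad R_2=\frac{G_t\zeta(x'+m,y)}{G_t\zeta(x+m,y)}.$$

Given $y,y'$, the ratio $R_1$ is a bounded function of $x_1$ modulo $1$. By (3.9) it is constant up to $O(N^{-6}|v|)$ on each of $d_n$ intervals $J$ with $|X_n(J)|=1$. To the same accuracy it does not depend on the $\Xi_s$ with $s\ge t/2$. By reversal, given $x,x'$, the ratio $R_2$ has the same properties as a function of $x_{t-1}$, with the two halves of the noise interchanged.

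Fix $t=O(L)$ so large that $d_n^2e^{-ct}\le N^{-6}$. Apply (3.7) to each pair of intervals, and use the independence of the two halves of the noise. The entry (5.2) becomes

$$N^{-1}\Big(\mathbb E\int_{\mathbb T}\overline{R_1}\Big)\Big(\mathbb E\int_{\mathbb T}\overline{R_2}\Big)+O(N^{-6}).$$

The main term is a function of $(y,y')$ times a function of $(x,x')$. So $\mathcal E^t$ is within $N^{-1/3}$ of an operator of rank at most one, and its second singular value is at most $N^{-1/3}$.

But $\mathcal E$ fixes $\mathbf 1$ and preserves its orthogonal complement, the traceless matrices. Hence $\mathcal E^t$ has norm at most $N^{-1/3}$ on traceless matrices, and (5.1) holds with $\tau=9t$.

### 5.2 The weight of a tube

Fix a unit vector $\psi$. For a tube $\alpha=(t,Q,m)$ ending at $x$, define the non-random weight

$$\gamma_\alpha=\max_u\Big|\sum_{y\in Q,\ y\le u}G_t(x+m,y)\psi(y)\Big|,\tag{5.3}$$

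where $y$ runs over $N^{-1}\mathbb Z$. Let $Z_\alpha=\sum_{y\in Q}G_t\zeta(x+m,y)\psi(y)$, with $v_s=W$. The variation of $\zeta$ over $Q$ is at most $C\sup|W'|/\Lambda$, so summation by parts gives

$$\|Z_\alpha\|_p\le L^C\gamma_\alpha\qquad(p\le2L).\tag{5.4}$$

The weights satisfy a Bessel inequality: for each $t$,

$$\frac1N\sum_{x\in\mathbb T_N}\sum_{Q,m}\gamma_\alpha^2\le CL^2.\tag{5.5}$$

To prove it, fix $Q$ and consider, on vectors supported in $Q$, the operator

$$(\mathcal R\varphi)(x,m)=N^{-1/2}\sum_{y\in Q}G_t(x+m,y)\varphi(y).$$

Decomposing partial sums into dyadic blocks, as in the Rademacher–Menshov inequality, shows that its maximal version has norm at most $CL\|\mathcal R\|$. So it suffices to prove $\|\mathcal R\|\le2$.

Let $\mathcal R_\Xi$ include the factor $\zeta$ with $v_s=\Xi_s$. Cross terms between different $m$ are negligible by (3.5). Hence, by (4.9) and the unitarity of $U_v$,

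$$\mathbb E\|\mathcal R_\Xi\varphi\|^2=\mathbb E\|\tilde U_v\varphi\|^2+o(1)\|\varphi\|^2=(1+o(1))\|\varphi\|^2 .$$

This factor $\zeta$ has modulus one, and its variation over $Q$ is at most $C|v|/\Lambda$, where $\||v|\|_2\le L^C$. Summation by parts therefore gives $\|\mathcal R\|\le1+o(1)+L^C\Lambda^{-1}\|\mathcal R\|$. This proves (5.5).

### 5.3 The last steps of a tube

Denote by $q_\alpha\in\mathbb T$ the penultimate point of the axis of $\alpha$. Put $\eta=\Lambda^{-1/2}$. Call $\alpha$ *simple* if each of the axis points $x_{t-1},\dots,x_{t-\tau}$ is at distance more than $\eta$ from $H$ and from all other points of the axis.

Choose $K_0$ so that $t\ge K_0L$ implies both $t\ge n+\tau$ and $\Gamma^{n+\tau}e^{-ct}\le N^{-1}$, with $c$ as in (3.7). Summing over tubes with $K_0L\le t\le T$, we claim that

$$\sum_{\alpha:\ q_\alpha\in J'}\gamma_\alpha^2\le CL^3\big(|J'|+\Gamma^{-\tau}N^{-1}\big)\quad\text{for every }x\in\mathbb T_N\text{ and every arc }J',\tag{5.6}$$

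$$\frac1N\sum_{x\in\mathbb T_N}\ \sum_{\alpha\text{ not simple}}\gamma_\alpha^2\le\Lambda^{-1/2+o(1)}.\tag{5.7}$$

For each $t$ and $Q$, divide the circle of values $p=x_1$ into $d_n$ intervals $J$ with $|X_n(J)|=1$, the initial point being $y_Q$. Then $|J|\ge\Gamma^{-n}$. Write $D_\alpha$ for $D_t$ on the axis.

By (3.9) and $\sum|\psi(y)|\le\sqrt N$, the quantity $D_\alpha\gamma_\alpha^2$ varies by $O(N^{-5})$ among tubes with $x_1\in J$, whatever their endpoint $x$. Let $\pi_{t,Q,J}/|J|$ be its maximum over these tubes. By (3.3), the sum of $1/(ND_\alpha)$ over them is comparable to $|J|$. So (5.5) gives

$$\gamma_\alpha^2\le\frac{\pi_{t,Q,J}}{|J|D_\alpha},\qquad\sum_{t,Q,J}\pi_{t,Q,J}\le CL^3.$$

Now (5.6) follows from (3.7).

For (5.7), attach to each axis an adjacent subinterval of $J$ on which $X_t$ varies by $1/2N$. These subintervals have disjoint interiors and lengths comparable to $1/(ND_\alpha)$, and on each of them no point of the path moves by more than $1/N$. Failure of simplicity is one of at most $\tau(T+1+|H|)$ events. Each has the form treated in (3.4), with $s\ge n$ and $|E|\le3\eta$. Their union has measure at most $\Lambda^{-1/2+o(1)}|J|$, and (5.7) follows.

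## 6 The moments of the wave function

Let $V\in\mathcal K_\nu$, and choose $\kappa,\Gamma,n,\tau,K_0$ for the larger set $\mathcal K_{\nu+1}$. Let the unit vector $\psi$ and the coefficients $b_t$ be non-random, with $b_t$ as in (2.7). Let $F_z$ be the function (2.3) for

$$\phi=\sum_tb_t(Ue^{iW})^t\psi,$$

which need not be a unit vector. Fix $k$ and points $w_i,w_i'$. We show that, for $z$ outside a non-random set of measure $o(1)$,

$$\mathbb E\prod_{i\le k}F_z(w_i)\overline{F_z(w_i')}=\Big(\operatorname{per}\big[e^{w_i\bar w_l'}\big]_{i,l\le k}+o(1)\Big)\mathbb E\|\phi\|^{2k}+o(1),\tag{6.1}$$

uniformly in $V,H,\psi$ and the $b_t$. Here $\operatorname{per}$ is the permanent.

### 6.1 The covariance

Define $\phi^\Xi$ by inserting the factors $e^{i\Xi_\tau},\dots,e^{i\Xi_1}$ before the last $\tau$ steps of every term of $\phi$. Let $F_z^\Xi$ be the corresponding function, and put

$$\mathcal Q(w,w')=\mathbb E_\Xi\,F_z^\Xi(w)\overline{F_z^\Xi(w')},$$

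where $\mathbb E_\Xi$ averages over the auxiliary noise only.

When $V+W/2\pi N\in\mathcal K_{\nu+1}$, apply (5.1) with this potential to the vector $(Ue^{iW})^{-\tau}\phi$. The functional $\phi\mapsto F_z(w)$ has norm $O(\sqrt N)$. The matrix $N^{-1}\mathbf 1$ contributes, up to a negligible error, a Riemann sum for the first integral in (2.4). Hence

$$\mathcal Q(w,w')=\|\phi\|^2\big(e^{w\bar w'}+o(1)\big).$$

The exceptional event has probability $O(e^{-N})$, and always $|\mathcal Q|\le N^2$. So the right side of (6.1) is $\mathbb E\operatorname{per}[\mathcal Q(w_i,w_l')]$, and it remains to compare this with the left side.

### 6.2 Reduction to a sum over tubes

Write $z=x_*+iq_*$. Let $x$ be the point of $N^{-1}\mathbb Z$ nearest to $x_*$, and put

$$I=[q_*-LN^{-1/2},\,q_*+LN^{-1/2}].$$

In (2.3) we may restrict to $|\Delta|\le LN^{-1/2}$, where $\Delta=x'-x$. By the first bound in (4.9), replacing each propagator by $\tilde U_v$ changes $F_z$ and $F_z^\Xi$ in $L^p$ by at most

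$$N^{1/4}\cdot N^{1/2}\cdot N^{1/2}\cdot N^{-3/2+o(1)}=N^{-1/4+o(1)} .$$

What remains is a sum over tubes ending at $x$.

Within a tube, (3.9) separates the dependence on $x'$ from that on $y$. Taylor's formula gives

$$\frac{G_t\zeta(x'+m,y_Q)}{G_t\zeta(x+m,y_Q)}=e\big(-Nq_\alpha\Delta-\tfrac12N\theta_\alpha\Delta^2\big)+O(L^3N^{-1/2}|v|),\tag{6.2}$$

where $\theta_\alpha=g_t'(x+m)\in[0,1)$. The sum over $x'$ of the main term is the non-random quantity

$$E_\alpha(w)=(2/N)^{1/4}\sum_{x'}\mathcal B\big(\sqrt N(x'-x_*),w\big)\,e\big(Nq_*(x'-x_*)-Nq_\alpha\Delta-\tfrac12N\theta_\alpha\Delta^2\big).$$

It is $O(N^{1/4})$, and by Poisson summation it is $O(e^{-cL^2})$ unless $q_\alpha\in I$ modulo $1$. Since $t-\tau\ge n$, the auxiliary phase at $(x+m,y)$ equals its value $\zeta_\alpha^\Xi$ on the axis, up to $O(N^{-6}|v|)$.

Put $A_\alpha(w)=b_tE_\alpha(w)Z_\alpha$. The contribution of $\alpha$ to $F^\Xi_z$ is thus $\zeta_\alpha^\Xi A_\alpha(w)$, plus an error of $L^p$ norm at most

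$$N^{-1/4+o(1)}\big(\gamma_\alpha+N^{-1}D_\alpha^{-1/2}\big).$$

This error is carried by $\alpha$, so the errors can be summed using (4.8) and (5.6). The same argument applies without auxiliary noise. Therefore, in every fixed $L^p$,

$$F_z=\sum_{q_\alpha\in I}A_\alpha+O(N^{-1/5}),\qquad F_z^\Xi=\sum_{q_\alpha\in I}\zeta_\alpha^\Xi A_\alpha+O(N^{-1/5}).\tag{6.3}$$

Give each tube with $q_\alpha\in I$ the mass $\mu_\alpha=\sqrt N\gamma_\alpha^2$. By (5.4) and (5.6),

$$\|A_\alpha(w)\|_p\le L^C\mu_\alpha^{1/2},\qquad\sum_\alpha\mu_\alpha\le CL^4.\tag{6.4}$$

By (4.8), the sums in (6.3) then have $L^p$ norm $N^{o(1)}$. Put $\omega(\alpha,\alpha')=\mathbb E_\Xi\,\zeta^\Xi_\alpha\overline{\zeta^\Xi_{\alpha'}}$. Up to $o(1)$, the difference between the two sides of (6.1) is

$$\sum_{(\alpha_i),(\alpha_i')}\mathbb E\Big[\prod_{i\le k}A_{\alpha_i}(w_i)\overline{A_{\alpha_i'}(w_i')}\Big]\Big(1-\operatorname{per}\big[\omega(\alpha_i,\alpha_l')\big]\Big).\tag{6.5}$$

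### 6.3 Pairing of the last steps

Let $Y_j(q)$ be the path with $Y_0=x$ and $Y_1=q$. Represent $q_\alpha$ in $I$. Then $Y_j(q_\alpha)$ is the point $x_{t-j}$ of the axis, modulo $1$, and

$$\omega(\alpha,\alpha')=\exp\Big(-\frac{L^4}2\sum_{j=1}^\tau\big|e(Y_j(q_\alpha))-e(Y_j(q_{\alpha'}))\big|^2\Big).\tag{6.6}$$

Put $\delta=5/\Lambda$. Call a tuple $(\alpha_i)$, with $q_i=q_{\alpha_i}$, *good* if the following hold.

1. Every $\alpha_i$ is simple.
2. $|q_i-q_l|\ge1/N$ for $i\ne l$.
3. If $i\ne l$, $1\le j\le\tau$ and $|Y_j(I)|\ge\eta/2$, then $Y_j(q_i)$ is at distance more than $(\Gamma+1)\delta$ from every point of the axis of $\alpha_l$.

By (5.7), the mass of the non-simple tubes has mean at most $\Lambda^{-1/2+o(1)}$ over $z$. We discard the set of $z$, of measure $o(1)$, on which this mass exceeds $\Lambda^{-1/4}$.

By (5.6), the tuples violating condition 2 have product mass at most $N^{-1/2+o(1)}$. For condition 3, fix $j$, $\alpha_l$ and a point of its axis. By (3.4), the forbidden values of $q_i$ have total length at most $C|I|\delta/\eta$, and they form at most $C\Gamma^\tau$ intervals. By (5.6) their mass is at most $\Lambda^{-1/2+o(1)}$. Altogether,

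$$\mu^{\otimes k}\{\text{tuples that are not good}\}\le\Lambda^{-1/4+o(1)}.\tag{6.7}$$

Now let $(\alpha_i)$ be good, and let $\alpha'$, with $q'=q_{\alpha'}\in I$, belong to a tuple matched with it. We claim that for each $j\le\tau$ there is an $i$ with

$$|Y_j(q')-Y_j(q_i)|\le\delta.\tag{6.8}$$

This holds for $j=1$ because $|I|<\delta$. Suppose it holds at $j-1$ with index $i$, so that $|Y_j(q')-Y_j(q_i)|\le\Gamma\delta$. By matching, some point $u$ of $H$ or of an axis $\alpha_l$ satisfies $\operatorname{dist}(u,Y_j(q'))\le\delta$. Hence $\operatorname{dist}(u,Y_j(q_i))\le(\Gamma+1)\delta$.

Simplicity of $\alpha_i$ excludes $u\in H$, and if $l=i$ it forces $u=Y_j(q_i)$. If $l\ne i$, condition 3 forces $|Y_j(I)|<\eta/2$. Then $u$ is within $\eta$ of $Y_j(q_l)$, and simplicity of $\alpha_l$ forces $u=Y_j(q_l)$. In either case $Y_j(q')-Y_j(q_l)$ is within $\delta$ of an integer and is less than $\frac12$ in modulus. This proves (6.8) at $j$.

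Distances increase with $j$, so the index obtained at $j=\tau$ serves for all $j\le\tau$. On the other hand, by condition 2 and $\kappa^{\tau-1}\ge N$, any two axes of a good tuple differ by an amount in $[1/2\Gamma,1/2]$ at some $j\le\tau$.

For two good matched tuples, (6.8) therefore defines a bijection between their members. By (6.6), $\omega=1+O(1/\Lambda)$ on corresponding pairs, and $\omega=O(e^{-cL^4})$ on all other pairs. Thus the permanent in (6.5) is $1+O(1/\Lambda)$.

We can now bound (6.5). Unmatched pairs of tuples are negligible by (4.7). By (4.6) and (6.4), the good matched pairs contribute at most $L^CM^k\Lambda^{-1}$. By the Cauchy–Schwarz inequality and (6.7), the other matched pairs contribute at most $L^CM^k\Lambda^{-1/8+o(1)}$. Since $M=\Lambda^{o(1)}$, the sum tends to zero, and (6.1) is proved.

## 7 Almost sure convergence

### 7.1 Isolating the cells that matter

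We return to the random potential (2.5). With $H=\emptyset$ the noise (4.2) is stationary, and we call it $W^0$. By (4.4), for each large $N$ we can realize

$$V=V^0+W^0/2\pi N$$

with $V^0$ independent of $W^0$. If $V\in\mathcal K_\nu$, then $V^0\in\mathcal K_{\nu+1}$, except on an event of probability $O(e^{-N})$. Condition on such a $V^0$, and fix $\psi\in\Psi_N$ and an integer $K$.

The state $\psi_s=U^s\psi$ may be localized at early times, and it is then sensitive to the noise in a few cells. We identify these cells in advance. Let $\tilde\psi_s$ be the van Vleck approximation to $\psi_s$, formed from the paths of $V^0$ with all $v_r=W^0$, and put $\tilde\psi_0=\psi$. Take $k=\lfloor L\rfloor$. By (4.8) with $H=\emptyset$, together with (5.4) and (5.5),

$$\sum_Qm_{Q,s}\le L^{CL^{1/4}}\le\exp L^{0.3},\qquad m_{Q,s}:=\sum_{x\in Q}\|\tilde\psi_s(x)\|_{2k}^2 .$$

Call $Q$ *heavy* if $m_{Q,s}>\exp(-2L^{0.3})$ for some $0\le s\le T$. Let $H$ be the set of left endpoints of the heavy cells. It depends only on $V^0$ and $\psi$, and $|H|\le\exp L^{1/3}$.

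Let $\Omega$ be the event that

$$\sum_{x\in Q}|\psi_s(x)|^2\le4\exp(-L^{0.3})\quad\text{for all }s\le T\text{ and all cells }Q\text{ that are not heavy}.\tag{7.1}$$

By Markov's inequality with exponent $k$, and by (4.9), $\Omega$ fails with probability $O(N^{-A})$ for every $A$.

Now condition further on the white noise within $2/\Lambda$ of $H$, and absorb it into $V^0$ to obtain $V^1$. Except with probability $O(N^{-A})$, we have $V^1\in\mathcal K_{\nu+2}$ and $\Omega$ has conditional probability at least $0.9$. The remaining noise is exactly (4.2). So Section 6 applies to $V^1$, with a constant $K_0$ that does not depend on $K$, $N$ or $\psi$.

### 7.2 Concentration

Shift the remaining white noise by a function $\varphi\in L^2$. Then $W$ changes by a function $u$ which vanishes on the heavy cells. By the Cauchy–Schwarz inequality,

$$\sum_Q\sup_Q|u|^2\le2L^4\|\varphi\|_{L^2}^2.$$

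Telescoping shows that $U^t\psi$ changes by at most $\sum_{s<t}\|u\psi_s\|$. Fix coefficients $b_t$ as in (2.7), without the normalization. If the unshifted noise lies in $\Omega$, then (7.1) shows that $\phi=\sum b_tU^t\psi$ changes by at most $L^{-3}\|\varphi\|_{L^2}$.

Let $\mathcal G$ be a bounded real functional on entire functions which is Lipschitz for the supremum norm on some disk. Put

$$\mathcal Y=\int_{[0,1)^2}\int_0^{2\pi}\mathcal G(e^{i\vartheta}F_z)\,\frac{d\vartheta}{2\pi}\,dz.$$

By (2.4) and subharmonicity, $\mathcal Y$ is a Lipschitz function of $\phi$, uniformly in $N$.

By the Gaussian isoperimetric inequality [23], the shifts with $\|\varphi\|_{L^2}\le L^2$ of a set of probability at least $\frac13$ cover all but probability $e^{-L^4/4}$. Apply this to the parts of $\Omega$ on which $\mathcal Y$ is at most, or at least, its median. Do the same for $\|\phi\|$. Both quantities then lie within $O(1/L)$ of their conditional means, except with conditional probability $4e^{-L^4/4}$.

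The admissible coefficient vectors have a $1/N$-net in $\ell^1$ with $e^{O(L^2)}$ elements. So, except with conditional probability $e^{-L^3}$, this concentration holds on the whole net. Suppose it does, and suppose some coefficient vector gives a unit vector. Its neighbour in the net has $\|\phi\|=1+O(1/N)$. Concentration then implies that this neighbour satisfies $\mathbb E\|\phi\|^{2k}=1+o(1)$ for every fixed $k$.

For such an element of the net, (6.1) and Wick's formula show that the mixed moments of $e^{i\vartheta}F_z$ over $(W,\vartheta)$ converge to those of $f$, for all $z$ outside a set of measure $o(1)$. Moments with unequal numbers of conjugated and unconjugated factors vanish on averaging over $\vartheta$. Gaussian laws are determined by their moments, and (2.4) gives tightness under the joint law of $(W,z,\vartheta)$. Hence

$$\mathbb E\mathcal Y=\mathbb E\mathcal G(f)+o(1),$$

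uniformly in all the data. By concentration, the same estimate holds for $\mathcal Y$ itself.

Take a union bound over $\Psi_N$. For each $\varepsilon>0$, the probability that $V\in\mathcal K_\nu$ and that some unit vector (2.7) has $|\mathcal Y-\mathbb E\mathcal G(f)|>\varepsilon$ is $O(N^{-2})$. Apply the Borel–Cantelli lemma for all integers $\nu,K,1/\varepsilon$, and for a countable family of functionals $\mathcal G$ that determines weak convergence. This proves that the states (2.7) are locally Gaussian.

### 7.3 The zeros

Since $f$ is almost surely not identically zero, Hurwitz's theorem shows that the zeros of $F_z$ converge in law to those of $f$.

For every $N$ the zeros of $F_z$, with $z$ uniform, form a stationary process $\mathcal Z$ of density exactly $1/\pi$. This is also the density of the limit. The number of zeros in a fixed disk thus converges in law with constant mean, so it is uniformly integrable.

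The Palm expectation of a bounded continuous functional $\mathcal G$ of the configuration is

$$\pi\,\mathbb E\sum_{w\in\mathcal Z}\varphi(w)\,\mathcal G(\mathcal Z-w),$$

where $\varphi$ is continuous, compactly supported and of integral $1$. By uniform integrability it converges. This completes the proof of the theorem, and (2.8) follows by monotone convergence in $A$.

### 7.4 Short times

A waiting time of order $\log N$ is necessary for local Gaussianity. Let $V\in\mathcal A$ be arbitrary, let $\psi=\delta_0$, and let $1\le t\le L/(10\log a)$. Then $d_t\le N^{1/10}$. By (4.1) with $v=0$, the vector $U^t\psi$ is within $o(1)$ in norm of its van Vleck sum.

The expansion (6.2) holds for every $t$. It shows that each of the $d_t$ paths contributes at most $N^{-1/4+o(1)}$ to $F_z$, unless its penultimate point lies in $I$. For some path to do so, $z$ must lie in a set of measure $O(LN^{-2/5})$. Hence $F_z\to0$ in measure, and the state is not locally Gaussian.

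## 8 Summary

For almost every potential (2.5) in the hyperbolic class (2.1), the quantum map carries any prescribed initial state, in a time of order $\log N$, to a state whose local limit is the Gaussian entire function. This persists up to any fixed multiple of $\log N$, and extends to the superpositions (2.7). The limiting zero process of these chaotic states thus has the two-point function (1.2), and obeys the bulk sum rules and fluctuation formulas derived in [6].

The permanents which characterize the Gaussian field arose from the pairing of classical paths over their last steps. The covariance was fixed by unitarity and mixing, through the relaxation estimate (5.1). The argument needs the initial state to be independent of the potential, and for this reason it does not reach individual eigenstates.
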